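\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\pp}[1]{\mathbb P\{#1\}}
\newcommand{\Pp}{\mathcal P}
\newcommand{\A}{\mathcal A}
\newcommand{\Ss}{\mathcal S}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{A Coin-Tossing Proof of Local Differential Privacy for Multi-Agent Distributed Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents that solve an optimization problem over a network exchange iterates from which their costs and constraints may be inferred. Dobbe, Pu, Zhu, Ramchandran and Tomlin showed that Laplace noise on these iterates gives each agent~$i$ a differential privacy level $\epsilon_i$ of its own choosing. We give a simpler proof of their theorem, with the same constant. An agent can generate its noise so that, if a sequence of independent coins all show heads, it behaves exactly like an agent with adjacent data. That event has probability $e^{-\epsilon_i}$, and the theorem follows. The argument needs no density for the sequence of messages, no change of variables on the space of noise sequences and no composition theorem. It applies unchanged to an observer of all links, to neighbors that add no noise, and to infinitely many iterations.
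\end{abstract}

\section{Introduction}

Power grids and other large infrastructures are often operated by many parties at once. Each party solves a small optimization problem and reports the answer to its neighbors, and the exchange is repeated until the answers agree. The reports depend on prices and capacities that their owner may wish to keep from competitors.

Differential privacy~\cite{dmns,dworkroth} limits this leakage by requiring that a bounded change in the data alter the probability of any observation by at most a given factor. For one report with additive Laplace noise, the requirement reduces to the triangle inequality. An iterative algorithm adds the complication of feedback: each report changes the state of the network, and so changes the problem that its sender solves next. Most of a privacy proof is spent on this feedback.

\subsection*{Related Work}
Dobbe et al.~\cite[Theorem III.1]{dobbe} state the theorem studied here as their main result. They prove it by factoring the likelihood ratio of all messages in the network into conditional ratios. Huang et al.~\cite[Lemma 2]{huang} and Zhang et al.~\cite{zkl} argue similarly for other algorithms. Han et al.~\cite{han} instead invoke the Laplace mechanism and the adaptive composition theorem, which then carries the treatment of feedback; see Steinke~\cite{steinke} for an account of composition. Zhang and Kifer~\cite{lightdp} and Ding et al.~\cite{ding} map the noise of one execution to noise that gives the same output on adjacent data. Vadhan and Wang~\cite[Theorem 3.3]{vw} prove composition by a hybrid argument that changes the data in one mechanism at a time.

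Closest to our argument are works that write a private mechanism as a mixture. Kairouz et al.~\cite{kov} simulate such a mechanism from randomized response to obtain optimal composition bounds. Balle et al.~\cite{blanket} split off a component that does not depend on the data, and Joseph et al.~\cite{joseph} use such a split to simulate interactive protocols. Feldman et al.~\cite{clones}, in their analysis of shuffling, observe that an $\epsilon$-private randomizer imitates another input with probability $e^{-\epsilon}$. Equation~\eqref{eq:split} below is that observation for Laplace noise. Realizing a lower bound on a transition density by a coin toss is older still: it goes back to Doeblin and underlies the splitting technique for Markov chains~\cite{an,nummelin}.

\subsection*{Contributions}
We show that this split, used once per iteration, proves the theorem of~\cite{dobbe} outright, because only the outcome in which every coin shows heads has to be considered. The split is not ours, but we are not aware of an earlier proof of the theorem along these lines. No result from the privacy literature is used as a lemma. Section~\ref{sec:compare} lists the steps of the earlier arguments that disappear.

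We also make explicit two conventions on which the proof in~\cite{dobbe} relies, and show by example that the theorem needs both and that its constant is attained. The suboptimality bound in~\cite{dobbe} is a separate statement, which we neither use nor reprove.

\section{Preliminaries and Problem Statement}

We keep the notation of~\cite{dobbe}. Nodes $1,\ldots,M$ form an undirected graph, and $\mathcal N_i$ consists of $i$ and its neighbors. Node $i$ owns a block $[v]_i$ of a global vector $v$. It also holds a vector $z_i\in\R^{n_i}$ with one block $[z_i]_j$ for each $j\in\mathcal N_i$, which is its copy of $[v]_j$. The matrix $E_i$ extracts these blocks from $v$.

\begin{problem}[Distributed Optimization]\label{pr:opt}
\begin{align*}
\min_{z,v}\quad & \sum_{i=1}^M f_i(z_i)\\
\text{s.t.}\quad & z_i\in\mathbb C_i,\quad z_i=E_iv,\quad i=1,\ldots,M.
\end{align*}
\end{problem}
\noindent Each $f_i$ is differentiable and strongly convex with modulus $\rho_{f_i}>0$, and each $\mathbb C_i$ is convex. The private data of node $i$ are $\Pp_i=(f_i,\mathbb C_i)$, and we write $\Pp=(\Pp_1,\ldots,\Pp_M)$.

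\subsection{Local Differential Privacy}

Each node has a distance $\mathrm{adj}$ on its admissible data. We call two inputs $\Pp,\Pp'$ \emph{adjacent at $i$} if $\mathrm{adj}(\Pp_i,\Pp_i')\le1$ and $\Pp_j=\Pp_j'$ for all $j\ne i$. For a randomized distributed algorithm $\A$, let $\A_i$ denote the messages that node $i$ sends.

\begin{definition}[Local Differential Privacy~\cite{dobbe}]\label{def:ldp}
The algorithm $\A$ is \emph{locally $\epsilon_i$-differentially private for node $i$} if
\[
\pp{\A_i(\Pp)\in\Ss}\le e^{\epsilon_i}\,\pp{\A_i(\Pp')\in\Ss}
\]
for all Borel sets $\Ss$ and all $\Pp,\Pp'$ adjacent at $i$. It is \emph{$(\epsilon_1,\ldots,\epsilon_M)$-differentially private} if this holds for every $i$.
\end{definition}
\noindent The value $\epsilon_i=\infty$ imposes no condition.

\section{Main Results}

\subsection{Differentially Private Distributed Optimization}

The response of node $i$ to a multiplier $\mu\in\R^{n_i}$ is
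\begin{equation}
g(\Pp_i,\mu):=\arg\min_{z\in\mathbb C_i}\{f_i(z)-\langle\mu,z\rangle\}.
\end{equation}
As in~\cite{dobbe}, the minimum is taken to exist, which it does if $\mathbb C_i$ is closed and nonempty. Algorithm~\ref{al:main} is the method proposed there for Problem~\ref{pr:opt}.

\begin{algorithm}
\caption{The algorithm of Dobbe et al., at node $i$}\label{al:main}
\begin{algorithmic}
\REQUIRE $\mu_i^0=0$ and step sizes $\tau^1,\tau^2,\ldots$
\FOR{$k=1,2,\ldots$}
\STATE 1: $z_i^k=g(\Pp_i,\mu_i^{k-1})+\delta_i^k$, sent to $\mathcal N_i$
\STATE 2: $[v^k]_i=|\mathcal N_i|^{-1}\sum_{j\in\mathcal N_i}[z_j^k]_i$, sent to $\mathcal N_i$
\STATE 3: $\mu_i^k=\mu_i^{k-1}+\tau^k(E_iv^k-z_i^k)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The global output $\A^K(\Pp)$ lists $z_j^k$ and $[v^k]_j$ for all nodes $j$ and the first $K$ iterations. The local output $\A_i^K(\Pp)$ is the part with $j=i$. Both are Borel functions of the noise array $\delta=(\delta_j^k)_{j,k}$; routine measurability checks are recorded in the Supplementary Material.

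The step sizes are public, so they are the same for adjacent inputs. For the choice $\tau^k=1/(k\min_j\rho_{f_j})$ of~\cite{dobbe}, this amounts to reading $\rho_{f_j}$ as a modulus valid for all admissible $f_j$. The proof in~\cite{dobbe} uses this convention when it concludes that equal messages give equal multipliers.

\subsection{Privacy analysis}

Fix a node $i$ and any norm $\|\cdot\|$ on $\R^{n_i}$. Define the \emph{sensitivity}
\begin{equation}
\Theta_i:=\sup_{\mathrm{adj}(\Pp_i,\Pp_i')\le1,\ \mu}\|g(\Pp_i,\mu)-g(\Pp_i',\mu)\|
\end{equation}
and, for scales $\sigma_i^k>0$, the probability densities
\begin{equation}\label{eq:noise}
p_k(x):=c_k\exp(-\|x\|/\sigma_i^k),\qquad x\in\R^{n_i},
\end{equation}
where $c_k$ is the normalizing constant. The independent Laplace coordinates of~\cite{dobbe} are the case of the $\ell_1$-norm. As in the proof given there, one norm serves for both the noise and the sensitivity.

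\begin{theorem}[Local Differential Privacy]\label{thm:main}
Run Algorithm~\ref{al:main} for $K\le\infty$ iterations with independent noise vectors $\delta_j^k$. Suppose that, at node $i$, each $\delta_i^k$ has the density $p_k$, and let
\begin{equation}\label{eq:eps}
\epsilon_i:=\sum_{k=1}^K\frac{\Theta_i}{\sigma_i^k}<\infty.
\end{equation}
Then for all $\Pp,\Pp'$ adjacent at $i$ and all Borel sets $\Ss$,
\begin{equation}\label{eq:dp}
\pp{\A^K(\Pp)\in\Ss}\le e^{\epsilon_i}\,\pp{\A^K(\Pp')\in\Ss}.
\end{equation}
In particular, the algorithm is locally $\epsilon_i$-differentially private for node $i$. If every node uses noise of this form, it is $(\epsilon_1,\ldots,\epsilon_M)$-differentially private.
\end{theorem}

\begin{IEEEproof}
Put $q_k=\exp(-\Theta_i/\sigma_i^k)$. For a multiplier $\mu$, write $a=g(\Pp_i,\mu)$ and $a'=g(\Pp_i',\mu)$. Since $\|x-a'\|\le\|x-a\|+\Theta_i$, we have $p_k(x-a')\ge q_k\,p_k(x-a)$. The difference has integral $1-q_k$, so
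\begin{equation}\label{eq:split}
p_k(x-a')=q_k\,p_k(x-a)+(1-q_k)\,r_k(x\mid\mu)
\end{equation}
for a probability density $r_k(\cdot\mid\mu)$, arbitrary if $q_k=1$.

Toss $K$ coins, independent of each other and of $\delta$, the $k$th showing heads with probability $q_k$. Run the algorithm with Step~1 at node $i$ replaced by
\[
z_i^k=\begin{cases}
g(\Pp_i,\mu_i^{k-1})+\delta_i^k & \text{on heads},\\
\text{a fresh draw from } r_k(\cdot\mid\mu_i^{k-1}) & \text{on tails},
\end{cases}
\]
and call the global output $Y$. By~\eqref{eq:split}, the vector $\eta^k:=z_i^k-g(\Pp_i',\mu_i^{k-1})$ has density $p_k$, whatever the draws of node $i$ in earlier iterations and the noise of the other nodes. Thus the $\eta^k$ are independent of each other and of that noise. The run is therefore Algorithm~\ref{al:main} on input $\Pp'$, with correctly distributed noise $\eta^k$ at node $i$, and $Y$ has the law of $\A^K(\Pp')$.

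The event $H$ that all coins show heads has probability $\prod_kq_k=e^{-\epsilon_i}$ and is independent of $\delta$. On $H$, the run is Algorithm~\ref{al:main} on input $\Pp$ with noise $\delta$, so $Y=\A^K(\Pp)$. Hence
\begin{align*}
\pp{\A^K(\Pp')\in\Ss}=\pp{Y\in\Ss}&\ge\pp{H,\ \A^K(\Pp)\in\Ss}\\
&=e^{-\epsilon_i}\,\pp{\A^K(\Pp)\in\Ss}.
\end{align*}
This is~\eqref{eq:dp}. Definition~\ref{def:ldp} is the case in which $\Ss$ restricts only the messages of node $i$.
\end{IEEEproof}

The last two assertions of the theorem, for finite $K$, give~\cite[Theorem III.1]{dobbe}. The proof also explains the constant: $e^{-\epsilon_i}$ is the probability that a node holding $\Pp_i'$ gets through the entire run without a single tail, and so without consulting its own data.

\subsection{Comparison with Earlier Proofs}\label{sec:compare}

Every argument cited above starts from the single-message bound that precedes~\eqref{eq:split}. Applied to Algorithm~\ref{al:main}, they pass from one message to $K$ messages as follows.
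\begin{itemize}
\item \emph{Likelihood ratios}~\cite{dobbe,huang,zkl}. One expresses the multipliers of two executions through a common list of messages, and derives the joint density of all $MK$ vectors $z_j^k$. One then cancels the factors of the other nodes, bounds the rest, and integrates out what node $i$ does not send.
\item \emph{Composition}~\cite{han}. One checks that each iteration is private given the past, and calls on the adaptive composition and post-processing theorems, which need their own proofs.
\item \emph{Alignment}~\cite{lightdp,ding}. One builds a history-dependent map between noise sequences and justifies it as a change of variables.
\item \emph{Hybrids}~\cite{vw}. One introduces $K+1$ executions, reduces each consecutive pair to a post-processing of one message, and chains the $K$ inequalities.
\item \emph{Randomized response}~\cite{kov}. One builds a simulator common to both inputs, bounds the privacy loss of its $K$ random inputs, and applies post-processing.
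\end{itemize}
The proof of Theorem~\ref{thm:main} has one execution, and its only inequality between probabilities is that an event is at least as likely as a subevent. Feedback needs no analysis because $q_k$ does not depend on $\mu$, so the coins can be tossed before the run begins. The one auxiliary object is $r_k$, which is defined by a subtraction and never estimated.

For the same reasons, no extra step is needed when other nodes add no noise or when $K=\infty$, although the messages then have no joint Lebesgue density. These cases can also be reached through composition and a limiting argument, so the gain we claim lies in the proof and not in the bound.

\subsection{Sensitivity and Step Sizes in Special Cases}

The next two lemmas play no part in the proof above. They show that our two conventions do not weaken the statement of~\cite{dobbe}, since it is false without either of them. Their proofs are in the Supplementary Material.

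\begin{lemma}[Special Case -- A Private Linear Term]\label{le:sharp}
Let $M=1$, $K<\infty$, $\mathbb C_1=\R^n$ and $f_1(z)=\frac12\|z\|_2^2-h^Tz$, with $h\in\R^n$ private and $\mathrm{adj}=\|h-h'\|_2$. Let the noise have independent Laplace coordinates. Then the sensitivity is $\sqrt n$ in the $\ell_1$-norm and $1$ in the $\ell_2$-norm, and the smallest valid privacy level is $\sqrt n\sum_{k=1}^K1/\sigma_1^k$.
\end{lemma}

\noindent So~\eqref{eq:eps} is attained. Moreover, Euclidean sensitivity bounds such as~\cite[Lemmas III.5 and III.6]{dobbe} have to be converted to the $\ell_1$-norm before they are used with independent Laplace coordinates.

\begin{lemma}[Special Case -- A Private Step Size]\label{le:step}
If $\tau^k=1/(k\min_j\rho_{f_j})$ is computed from the exact moduli of the private objectives, then there is an instance with $M=K=2$ and $\Theta_1=0$ that is not locally $0$-differentially private for node~$1$.
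\end{lemma}

\section{Application: Distributed Optimal Power Flow}

In the power flow model of~\cite[Section IV]{dobbe}, an operator enforces the line limits, while agent $i$ has cost $\pi_iu_i^2/2$ and capacity interval $[\underline u_i,\overline u_i]$. Its response is
\[
g(\Pp_i,\mu)=\min\{\overline u_i,\max\{\underline u_i,\mu/\pi_i\}\}.
\]
Fix the prices $\pi_i>0$, and call two intervals adjacent if corresponding endpoints differ by at most $\Delta_i>0$. Moving the arguments of a maximum or minimum by at most $\Delta_i$ moves its value by at most $\Delta_i$, so $\Theta_i\le\Delta_i$. By Theorem~\ref{thm:main}, the scale $\sigma_i^k=K\Delta_i/\overline\epsilon_i$ protects the capacity of agent $i$ at any chosen level $\overline\epsilon_i>0$ over $K<\infty$ iterations. This holds against an observer of every link, even if the operator and all other agents send exact values.

\section{Conclusions and Future Work}

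We derived the privacy theorem of Dobbe et al.\ from the triangle inequality and the probability that $K$ independent coins all show heads. The argument uses nothing about the optimization problem beyond its sensitivity. It does need a shifted noise density to dominate a fixed multiple of the unshifted one, which fails for Gaussian noise. We leave open whether an equally direct argument gives good approximate privacy bounds in that case.

\begin{thebibliography}{99}

\bibitem{an} K.~B. Athreya and P.~Ney. A new approach to the limit theory of recurrent Markov chains. \emph{Trans. Amer. Math. Soc.}, 245:493--501, 1978.

\bibitem{blanket} B.~Balle, J.~Bell, A.~Gasc\'on, and K.~Nissim. The privacy blanket of the shuffle model. In \emph{CRYPTO}, 2019.

\bibitem{ding} Z.~Ding, Y.~Wang, D.~Zhang, and D.~Kifer. Free gap information from the differentially private sparse vector and noisy max mechanisms. arXiv:1904.12773, 2019.

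\bibitem{dobbe} R.~Dobbe, Y.~Pu, J.~Zhu, K.~Ramchandran, and C.~Tomlin. Customized local differential privacy for multi-agent distributed optimization. arXiv:1806.06035, 2018.

\bibitem{dmns} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.

\bibitem{dworkroth} C.~Dwork and A.~Roth. The algorithmic foundations of differential privacy. \emph{Found. Trends Theor. Comput. Sci.}, 9(3--4):211--407, 2014.

\bibitem{clones} V.~Feldman, A.~McMillan, and K.~Talwar. Hiding among the clones: A simple and nearly optimal analysis of privacy amplification by shuffling. In \emph{FOCS}, 2021.

\bibitem{han} S.~Han, U.~Topcu, and G.~J. Pappas. Differentially private distributed constrained optimization. \emph{IEEE Trans. Autom. Control}, 62(1):50--64, 2017.

\bibitem{huang} Z.~Huang, S.~Mitra, and N.~Vaidya. Differentially private distributed optimization. arXiv:1401.2596, 2014.

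\bibitem{joseph} M.~Joseph, J.~Mao, S.~Neel, and A.~Roth. The role of interactivity in local differential privacy. In \emph{FOCS}, 2019.

\bibitem{kov} P.~Kairouz, S.~Oh, and P.~Viswanath. The composition theorem for differential privacy. In \emph{ICML}, pages 1376--1385, 2015.

\bibitem{nummelin} E.~Nummelin. A splitting technique for Harris recurrent Markov chains. \emph{Z. Wahrsch. Verw. Gebiete}, 43:309--318, 1978.

\bibitem{steinke} T.~Steinke. Composition of differential privacy \& privacy amplification by subsampling. arXiv:2210.00597, 2022.

\bibitem{vw} S.~Vadhan and T.~Wang. Concurrent composition of differential privacy. arXiv:2105.14427, 2021.

\bibitem{lightdp} D.~Zhang and D.~Kifer. LightDP: Towards automating differential privacy proofs. In \emph{POPL}, 2017.

\bibitem{zkl} X.~Zhang, M.~M. Khalili, and M.~Liu. Improving the privacy and accuracy of ADMM-based distributed algorithms. arXiv:1806.02246, 2018.

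\end{thebibliography}

\section{Supplementary Material}

\subsection{Measurability}

The probabilities in Theorem~\ref{thm:main} are defined because $g(\Pp_i,\cdot)$ is continuous. Indeed, let $x=g(\Pp_i,\mu)$ and $y=g(\Pp_i,\nu)$. Optimality gives $\langle\nabla f_i(x)-\mu,y-x\rangle\ge0$ and $\langle\nabla f_i(y)-\nu,x-y\rangle\ge0$. Adding these and using strong convexity,
\begin{align*}
\rho_{f_i}\|x-y\|_2^2&\le\langle\nabla f_i(x)-\nabla f_i(y),x-y\rangle\\
&\le\langle\mu-\nu,x-y\rangle,
\end{align*}
so $\|x-y\|_2\le\|\mu-\nu\|_2/\rho_{f_i}$.

The draw on tails, which is needed only if $q_k<1$, can be made explicit. Draw $X$ from $p_k(\cdot-a')$, accept it with probability $1-q_kp_k(X-a)/p_k(X-a')$, and repeat until acceptance. Each trial succeeds with probability $1-q_k$, and by~\eqref{eq:split} the accepted point has density $r_k(\cdot\mid\mu)$. Hence $Y$ is almost surely a Borel function of countably many independent random variables, also when $K=\infty$.

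\subsection{Proofs of Lemmas}

\begin{IEEEproof}[Proof of Lemma~\ref{le:sharp}]
We adapt the usual example for the tightness of composition~\cite[Section 2.1]{steinke}. Here $g(\Pp_1,\mu)=h+\mu$, so the sensitivity is the largest norm of a vector in the Euclidean unit ball. This is $\sqrt n$ for $\ell_1$ and $1$ for $\ell_2$, and Theorem~\ref{thm:main} shows that the stated level is valid.

With a single node, $v^k=z_1^k$, so $\mu_1^k=0$ and $z_1^k=h+\delta_1^k$. Take $h=n^{-1/2}(1,\ldots,1)^T$ and $h'=0$. A coordinate of $z_1^k$ is at least $n^{-1/2}$ with probability $\frac12$ under $h$, and with probability $\frac12\exp(-n^{-1/2}/\sigma_1^k)$ under $h'$. By independence, the probabilities that this happens for all $nK$ coordinates have ratio $\exp(\sqrt n\sum_k1/\sigma_1^k)$. No smaller level is therefore valid.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{le:step}]
Take two neighboring nodes that each own one scalar, so that $z_1,z_2,v\in\R^2$ and $E_1=E_2=I$. Let $\mathbb C_1=\{0\}$ and $f_1(z)=\frac\rho2\|z\|_2^2$, with the two admissible values $\rho\in\{\frac12,1\}$ adjacent. Let $\mathbb C_2=\R^2$ and $f_2(z)=\frac12\|z\|_2^2$. Then $g(\Pp_1,\mu)=0$, so $\Theta_1=0$, while $g(\Pp_2,\mu)=\mu$ and $\tau^1=1/\rho$. The first iteration gives $\mu_2^1=(\delta_1^1-\delta_2^1)/(2\rho)$, and the second gives
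\[
v^2=\frac{\delta_1^2+\delta_2^2}{2}+\frac{\delta_1^1-\delta_2^1}{4\rho}.
\]
Let all noise coordinates be independent Laplace variables of scale $1$, and hence of variance $2$. The message $[v^2]_1$ of node~$1$ then has variance $1+1/(4\rho^2)$, which depends on $\rho$. Privacy at level $0$ would force its law to be the same for both values.
\end{IEEEproof}

\end{document}
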